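# Optimal Rates for Fair Classification via Transferred Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a corpus carries no sensitive attributes, a classifier is often made independent of a proxy trained on other data. The usual guarantee adds the error of the proxy to the unfairness. We determine what the best possible procedure achieves, for every VC class of proxies. We consider demographic parity, two groups of non-vanishing size, and known distributions of texts and task labels, so that attribute annotations are the only scarce resource. Suppose that there are $K$ labels and $n$ effective annotations under a bounded covariate shift. If the tolerated loss of accuracy is small, but exceeds a constant multiple of the best proxy error, the minimax unfairness is of order $\min\{e,\sqrt{Ke/n}\}$. Here $e$ is the noise level plus a combinatorial term that depends on the class and, up to a constant factor, on the tolerance. For noiseless linear proxies in dimension $d$ and a binary task, the rate is $\sqrt d/n$, although the proxy errs at rate $d/n$. For noiseless attributes, we also show that the divergence between domains can be removed from the fairness guarantee exactly when a variant of the star number is finite.

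## 1. Introduction

Text classifiers take part in decisions about hiring, health and moderation, and are expected to treat demographic groups alike. Most methods for group fairness need the group of each training example. This information is rarely collected, and its collection is often restricted by law.

Leteno et al. (2025) address this difficulty with a *demonic* model, which learns to predict the sensitive attribute $A$ on a source data set. On the target data set, they penalize the Wasserstein Dependency Measure $I_W$ (Ozair et al., 2019) between the classifier and this model. In our normalization, their analysis rests on the inequality

$$I_W(\hat Y,A)\le I_W(\hat Y,\hat A)+2\,\mathbb P(\hat A\ne A),\tag{1}$$

where $\hat Y$ and $\hat A$ are the predicted label and attribute. They bound the last term through the VC dimension of the demonic class and the divergence between the domains. They also point out that a poor transfer could harm fairness.

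Inequality (1) suggests that a classifier can only be as fair as its demonic model is accurate. In this article, we ask whether this is true, and more generally how much fairness a given number of annotations can buy.

*Contributions.* We work with a binary attribute and two groups of mass at least a constant $\rho$. The distributions of texts and task labels are known, and accuracy is compared with that of the best fair classifier.

First, under a covariate shift with bounded density ratio, we determine the minimax dependency for every demonic class of finite VC dimension (Theorem 3). The bounds match, up to constants depending only on $\rho$, in the sample size, the shift, the number of labels, the accuracy tolerance and the noise level (taken to be zero or at least $1/n$). There are two regimes. When the tolerance is well below the demonic error, the last term of (1) is unavoidable. When it is well above, a square-root law takes over.

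Second, we drop the overlap assumption for noiseless attributes and obtain a dichotomy (Theorem 6). Either exact fairness transfers under every shift, and the divergence costs only accuracy, or unfairness proportional to the divergence survives any number of annotations.

The main technical step is a lower bound that holds for each individual class and for all learners (Lemma 10).

*Organization of the paper.* Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the rates, and Section 5 describes a learner that attains them. Sections 6 and 7 discuss perspectives and limitations. All proofs are in the appendices.

## 2. Related Works

*Fairness with predicted attributes.* Proxies have been studied for training (Gupta et al., 2018) and for auditing (Chen et al., 2019). Existing guarantees use conditional independence (Awasthi et al., 2020), covariance conditions (Elzayn et al., 2023), or multiaccuracy over a class of downstream classifiers (Diana et al., 2022). Bharti et al. (2023) give tight worst-case bounds on equalized odds, and a post-processing that minimizes them, when only the error rates of the proxy are known. Like (1), these bounds are linear in the error rates. Kenfack et al. (2023) enforce fairness on the examples whose attribute is predicted confidently. We optimize over all learners, and obtain matching bounds for each proxy class.

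*Correcting a first-stage model.* Our last step is a post-processing in the manner of Hardt et al. (2016). Woodworth et al. (2017) showed that correcting on fresh data gives a fairness bound of order $n^{-1/2}$ with no dimension factor, provided that the attribute is available at prediction time. Estimating only the residuals of a predictor is the control variate idea, found in prediction-powered inference (Angelopoulos et al., 2023). A similar square-root gain is known in volume estimation (Baldin and Reiß, 2016). Lower bounds for estimation do not settle our problem, because a learner may choose a classifier whose disparity is easy to estimate.

*Learning with abstention.* Error-free selective classification (El-Yaniv and Wiener, 2010) is governed by the star number of Hanneke and Yang (2015). Jiang (2026) characterizes noiseless learning with a reject option through two-sided cores of the one-inclusion graph of Haussler et al. (1994). Our combinatorial parameter is a variant of these cores, and the noiseless half of Lemma 7 is essentially Jiang's upper bound. What is new is that the cores determine the optimal fairness, at a rate different from the prediction error. To handle noise, we adapt the reduction of Hopkins et al. (2022).

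## 3. Fairness Transfer and Demonic Classes

### 3.1 Notations

The set of texts $\mathcal X$ is countably infinite. The label $Y$ lies in $[K]=\{1,\dots,K\}$ with $K\ge2$, and $A\in\{0,1\}$. We write $P$ for the source law of $(X,A)$ and $Q$ for the target law of $(X,Y,A)$. The demonic class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ contains a non-constant function and has VC dimension $1\le d<\infty$.

A classifier $f$ maps each text to a probability vector on $[K]$, from which $\hat Y$ is drawn. It never sees $A$. Its risk is $R(f)=Q(\hat Y\ne Y)$.

With the sup-norm on one-hot encodings as ground metric, the Wasserstein distance equals the total variation distance. The dependency of $f$ on the target is then

$$I(f):=I_W(\hat Y,A)=\mathrm{TV}\big(p(\hat Y,A),\,p(\hat Y)p(A)\big)=\sum_{y=1}^K\big|\mathrm{Cov}_Q(f_y(X),A)\big|.$$

It vanishes exactly under demographic parity. Using another $\ell_p$ ground metric multiplies it by $2^{1/p}$ (Leteno et al., 2025, Lemma 1). By the triangle inequality, two joint laws $\mu,\mu'$ satisfy

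$$|I_W(\mu)-I_W(\mu')|\le3\,\mathrm{TV}(\mu,\mu').\tag{2}$$

Our benchmark is $R^*=\min\{R(f):I(f)=0\}$. This minimum and the later ones over classifiers exist, by compactness of the product topology and dominated convergence.

### 3.2 The Minimax Problem

Fix $\rho\in(0,1/4]$, $B\ge1$ and $\nu\ge0$. A pair $(P,Q)$ is *admissible* if it satisfies three conditions.

- **(A1) Covariate shift.** The law of $A$ given $X$ is the same in both domains, and $Q(x)\le BP(x)$ for every text $x$.
- **(A2) Noise.** Some $h\in\mathcal H$ has $Q(h(X)\ne A)\le\nu$.
- **(A3) Group sizes.** Both $Q(A=0)$ and $Q(A=1)$ are at least $\rho$.

A learner, possibly randomized, knows $\mathcal H$, the parameters, the source law of $X$ and the target law of $(X,Y)$. It receives $m$ independent source examples $(X,A)$ and returns a classifier $\hat f$. It is *$\alpha$-accurate* if $\mathbb ER(\hat f)\le R^*+\alpha$ on every admissible pair. We study

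$$U(m,\alpha)=\inf_{\alpha\text{-accurate learners}}\ \sup_{\text{admissible }(P,Q)}\ \mathbb E\,I(\hat f).$$

The dependency is computed for each trained classifier before averaging, so disparities of opposite signs in different runs do not cancel. We set

$$n=\frac mB,\qquad \varepsilon_0=\nu+\frac dn,\qquad \Phi(e)=\min\Big\{e,\sqrt{\frac{Ke}{n}}\Big\}.$$

Thus $n$ is the effective number of annotations, and $\varepsilon_0$ is the usual order of the error of a demonic model. The function $\Phi$ is increasing and concave with $\Phi(0)=0$, hence subadditive. The letters $c,C$ denote positive constants that depend only on $\rho$ and may change between lines.

### 3.3 Cores of a Demonic Class

An *arc* is an ordered pair $(u,v)$ of binary labelings of a finite set that differ at exactly one point. We call $u$ its tail, $v$ its head, and that point its direction.

**Definition 1.** A *$(t,k)$-core* is a nonempty set of arcs in which every tail has at least $t$ outgoing arcs and every head has at least $k$ incoming arcs.

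For two texts $z=(z_0,z_1)$, called *anchors*, let $\mathcal H_z=\{h\in\mathcal H:h(z_0)=0,\ h(z_1)=1\}$. Let $\kappa_n(t)$ be the largest $k$ such that, for some $z$ and some set of at most $n$ texts, the labelings induced by $\mathcal H_z$ carry a $(t,k)$-core. It is $0$ if there is no such core.

The *anchored star number* $s$ is the supremum, over all $z$ and all finite sets, of the number of arcs with a common tail among the labelings induced by $\mathcal H_z$.

The anchors reflect the presence of both groups. Without them, $s$ would be the star number of Hanneke and Yang (2015). For instance, thresholds on a fixed score have $s\le2$.

**Lemma 2.** *The function $\kappa_n$ is nonincreasing. For $t>0$, we have $\kappa_n(t)\ge1$ if and only if $\lceil t\rceil\le\min\{n,s\}$. If $t\ge4d$, then $\kappa_n(t)\le4d$.*

**Proof.** The first two claims follow from the definition. A one-inclusion graph of VC dimension at most $d$ on $V$ vertices has at most $dV$ edges (Haussler et al., 1994). A $(t,k)$-core with $E$ arcs spans at least $E/2$ edges and at most $E/t+E/k$ vertices. Hence $1/2\le d/t+d/k$, which gives the last claim. ∎

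## 4. Optimal Rates of Fairness Transfer

### 4.1 Overlapping Domains

The next theorem is our main result.

**Theorem 3.** *There are constants $0<c<1<C$, depending only on $\rho$ and with $cC\ge4$, such that the following holds under (A1)–(A3) whenever $\nu=0$ or $\nu\ge1/n$.*

*(a) If $C\varepsilon_0\le\alpha\le2^{-8}$, then*

$$c\,\Phi\Big(\nu+\frac{\kappa_n(128\alpha n)}n\Big)\ \le\ U(m,\alpha)\ \le\ C\,\Phi\Big(\nu+\frac{\kappa_n(c\alpha n)}n\Big).$$

*(b) If $d\ge3$, $\varepsilon_0\le1/4$ and $0<\alpha\le c\varepsilon_0$, then*

$$c\,\varepsilon_0\ \le\ U(m,\alpha)\ \le\ C\Big(\varepsilon_0+\frac{\log(1/\alpha)}n\Big).$$

**Proof.** See Appendix C for the upper bounds and Appendix D for the lower bounds. ∎

*Remark.* The bounds in (a) differ only by constant factors in the rate and in the tolerance. Those in (b) match as soon as $\alpha\ge\exp(-d)$. Inequality (1) therefore has the right order when almost no accuracy may be spent. Spending a constant multiple of the demonic error changes the rate.

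*Remark.* Take $\nu=0$ in regime (a). By Lemma 2, $U(m,\alpha)=0$ when $c\alpha n>s$. Finitely many annotations then give exact demographic parity on the target population, with probability one. When $128\alpha n\le s$, we have $U(m,\alpha)\ge c/n$ instead.

### 4.2 Linear Demonic Models

A common demonic model is a linear head on a frozen encoder. We identify texts with their rational embeddings.

**Corollary 4.** *Let $\mathcal H$ be the affine halfspaces on $\mathcal X=\mathbb Q^{d-1}$, with $d\ge5$. Under the assumptions of Theorem 3(a), $U(m,\alpha)$ is of order $\Phi(\nu+d/n)$. In particular, for $\nu=0$,*

$$U(m,\alpha)\asymp\frac{\sqrt{d\,\min\{d,K\}}}{n}.$$

**Proof.** See Appendix E. ∎

*Remark.* For a binary task, the optimal dependency is smaller than the demonic error by a factor of order $\sqrt d$. The gain disappears when $K\ge d$. This bears on the distinction between fairness and leakage. The best attacker recovers $A$ from $\hat Y$ with balanced accuracy $\frac12+I(f)/(4p(1-p))$, where $p=Q(A=1)$. In the worst case, an output that must preserve a label of $\log_2d$ bits therefore leaks at the rate of the demonic error.

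### 4.3 Prior Probability Shift

Leteno et al. (2025) mention prior shift as a natural alternative to covariate shift. It affects only the constants.

**Corollary 5.** *Replace (A1) by the assumption that the law of $X$ given $A$ is the same in both domains and that both source groups have mass at least $\rho$. Then Theorem 3(a) holds with $n=m$.*

**Proof.** See Appendix E. ∎

### 4.4 Domains Without Overlap

A synthetic source may share no text with the target. Theorem 4 of Leteno et al. (2025) covers this case by adding to the unfairness a multiple of

$$\Delta(P,Q)=\sup_{h,h'\in\mathcal H}\big|P(h\ne h')-Q(h\ne h')\big|,$$

which is half the $\mathcal H\Delta\mathcal H$-divergence of Ben-David et al. (2010). We determine when such a term is needed.

**Theorem 6.** *Drop (A1) and keep (A3). Assume that $A=h(X)$ in both domains for some $h\in\mathcal H$.*

*(a) If $s<\infty$, there is a learner, which does not need the source law of $X$, such that for all such pairs and all $m\ge1$,*

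$$I(\hat f)=0\ \text{ almost surely},\qquad \mathbb ER(\hat f)\le R^*+C(s+1)\Big(\Delta(P,Q)+\frac{d\log(2m)}m\Big).$$

*(b) If $s=\infty$, let $0<\Delta\le2^{-7}$ and let $m$ be arbitrary. Every learner whose expected excess risk is at most $2^{-7}$ on all such pairs with $\Delta(P,Q)\le\Delta$ has $\mathbb EI(\hat f)\ge c\Delta/d$ on one of them.*

**Proof.** See Appendix F. ∎

*Remark.* In the first case a poor transfer can only harm accuracy. In the second, the linear dependence on the divergence in the bound of Leteno et al. cannot be avoided.

## 5. Construction of an Optimal Learner

The learner has three stages. It trains a demonic model that may abstain, trains a classifier with a dependency penalty, and corrects this classifier on held-out annotations.

### 5.1 Pre-training an Abstaining Demonic Model

An abstaining demonic model is a map $g:\mathcal X\to\{0,1,\bot\}$. Its error is $e(g)=Q(g(X)=1-A)$ and its abstention rate is $\tau(g)=Q(g(X)=\bot)$.

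**Lemma 7.** *Assume (A2) and (A3), with $\nu=0$ or $\nu\ge1/n$. Let $n\ge8$ and $t\ge4d+\nu n$. From $2\lfloor n/8\rfloor$ independent target examples $(X,A)$, one can learn $g$ such that*

$$\mathbb E\,e(g)\le C\Big(\nu+\frac{\kappa_n(t)}n\Big),\qquad\mathbb E\,\tau(g)\le\frac{Ct}n.$$

**Proof.** See Appendix A. ∎

### 5.2 Training the Classifier

Let $\hat A=g(X)$, with $\bot$ replaced by $0$. We take

$$f^\circ\in\arg\min_f\ R(f)+\beta\,I_W(\hat Y,\hat A),\qquad\beta=2/\rho.\tag{3}$$

This is the objective of Leteno et al. (2025), written at the level of predictions.

### 5.3 Correcting the Classifier

If the joint law of a prediction, a proxy and the attribute is known, exact independence can be restored using only the first two.

**Lemma 8.** *Let $(W,G,A)$ take values in $[K]\times\{0,1\}^2$, with $p=\mathbb P(A=1)\in(0,1)$. There is a randomized function $W'\in[K]$ of $(W,G)$ that is independent of $A$ and satisfies*

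$$\mathbb P(W'\ne W)\le\frac{I_W(W,A)+\mathbb P(G\ne A)}{\min\{p,1-p\}}.$$

We apply this lemma to an estimated law. Annotations are needed only for the cells in which the proxy is wrong, and these cells have small mass.

**Proposition 9.** *Assume (A3). Fix any classifier $f^\circ$ and any $g$ with error $e$ and abstention rate $\tau$. From $\ell$ annotated and $n_u$ unannotated independent target examples, one can build a classifier $f$ such that*

$$\mathbb EI(f)\le C\Big(\min\Big\{e,\sqrt{\frac{Ke}\ell}\Big\}+\sqrt{\frac K{n_u}}\Big),$$

$$\mathbb ER(f)\le R(f^\circ)+\beta I(f^\circ)+C\Big(e+\tau+\sqrt{\frac K{n_u}}\Big).$$

*If the target law of $X$ is known, one may take $n_u=\infty$.*

**Proof.** Both results are established in Appendix B. ∎

*Remark.* Lemma 7 and Proposition 9 use only samples. When the annotations come from the target domain, they can be applied to any trained classifier without knowing the distribution.

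## 6. Conclusion

In the setting of Section 3, we have determined how much demographic parity can be transferred from a limited number of annotations. The error of the demonic model must be paid, but it can be paid in accuracy. The unfairness that remains is set by the noise, the cores of the demonic class and the number of labels. Without overlap and without noise, the anchored star number decides whether the divergence between domains affects fairness at all.

*Perspectives.* It would be useful to obtain the corresponding rates for equality of opportunity, and for many groups or very small ones. Another question is whether a neural critic can implement the correction of Section 5.3 during training.

## 7. Limitations

Theorem 3 counts only attribute annotations. Giving the learner the laws of texts and task labels strengthens the lower bounds, but the upper bounds use this knowledge, including the density ratio. We do not determine the optimal amount of unannotated data.

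Our classifiers are randomized, the constants are not optimized, and the learner of Lemma 7 is not computationally efficient in general. Theorem 3 leaves out a constant-factor window of tolerances between its two regimes, as well as noise levels in $(0,1/n)$. We report no experiments.

## Appendix A. The Abstaining Demonic Model

We prove Lemma 7. Let $k=\kappa_n(t)\le4d$ and $\ell=\lfloor n/8\rfloor\ge n/16$.

*Peeling.* Fix anchors $z$ and a set $S$ of at most $n$ texts. Start with all arcs between the labelings of $S$ induced by $\mathcal H_z$. No subset of them is a $(t,k+1)$-core. As long as arcs remain, we can therefore do one of two things:

- remove all arcs leaving a tail that has fewer than $t$ of them, and call them *thin*;
- remove all arcs entering a head that has at most $k$ of them, and call them *charged*.

At the end, each labeling is the tail of fewer than $t$ thin arcs and the head of at most $k$ charged arcs. To each pair of adjacent labelings we assign a decision. If one of its two arcs is charged, we select the tail of such an arc. Otherwise we abstain. We fix these decisions as a function of $(z,S)$.

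*The noiseless rule.* Given $j\le\ell$ examples, take as anchors the first text of each group among the first $\lceil j/2\rceil$. Abstain everywhere if a group is missing. For a test text $x$, let $S$ consist of $x$ and the other $\lfloor j/2\rfloor$ texts. At most two labelings of $S$ induced by $\mathcal H_z$ agree with these examples. If there is one, follow it. If there are two, use the decision assigned to that pair. If there is none, abstain.

Suppose that $A=h(X)$ and that both groups have mass at least $\rho/2$. Condition on the anchors, and leave out each of the $\lfloor j/2\rfloor+1$ exchangeable texts in turn. A repeated text is predicted correctly. Among the others, each error corresponds to a distinct charged arc entering $h|_S$, and each abstention to a distinct thin arc leaving it. Hence

$$\mathbb Ee\le\frac{2k}{j+1},\qquad\mathbb E\tau\le\frac{2t}{j+1}+2(1-\rho/2)^{j/2}\le\frac{Ct}{j+1}.\tag{4}$$

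Taking $j=\ell$ proves the lemma for $\nu=0$.

*Noise.* Let $\nu\ge1/n$. If $\nu>\rho/2$, abstaining everywhere suffices, so assume otherwise. Set

$$\lambda=(k+\nu n)/t\le1,\qquad L(g)=e(g)+\lambda\tau(g).$$

Take $h$ as in (A2), and call an example *clean* if $A=h(X)$. Conditionally on being clean, both groups have mass at least $\rho/2$.

Draw independent uniform subsets $J_1,J_2,\dots$ of the first $\ell$ examples, and let $g_i$ be the noiseless rule trained on $J_i$. Let $i^*$ be the first index such that $J_{i^*}$ contains only clean examples. If $b$ examples are not clean, then $i^*$ is geometric with mean $2^b$. Jensen's inequality gives

$$\mathbb E\log\big(i^*(i^*+1)\big)\le(1+2\nu\ell)\log2.$$

The size of $J_{i^*}$ is binomial with $\ell$ trials and success probability at least $1/4$, so $\mathbb E[1/(|J_{i^*}|+1)]\le4/(\ell+1)$. Given this size, its examples are independent draws from the clean law. By (4),

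$$\mathbb EL(g_{i^*})\le\nu+C(k+\lambda t)/n\le C(\nu+k/n).$$

Let $\hat L$ be the empirical version of $L$ on the other $\ell$ examples. We return $g=g_{\hat\imath}$, where $\hat\imath$ minimizes $\ell\hat L(g_i)+\log(i(i+1))$. Any random variable $Z\in[0,1]$ satisfies

$$\mathbb E\exp(-Z)\le\exp(-\mathbb EZ/2).\tag{5}$$

Consequently,

$$\mathbb E\sum_{i\ge1}\frac{\exp\big(\ell L(g_i)/2-\ell\hat L(g_i)\big)}{i(i+1)}\le1.$$

Keep only the term $\hat\imath$, apply Jensen's inequality, and compare $\hat\imath$ with $i^*$. This gives

$$\tfrac\ell2\,\mathbb EL(g)\le\ell\,\mathbb EL(g_{i^*})+\mathbb E\log\big(i^*(i^*+1)\big).$$

Since $\nu\ge1/n$, we obtain $\mathbb EL(g)\le C(\nu+k/n)=C\lambda t/n$. Both claims follow from the definition of $L$. ∎

## Appendix B. The Correction Step

### B.1 Proof of Lemma 8

Define

$$\gamma_{y,1}=\mathbb E[\mathbf 1\{W=y,G=1\}(A-p)],\qquad\gamma_{y,0}=\mathbb E[\mathbf 1\{W=y,G=0\}(p-A)],$$

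and $\gamma_y=\max\{0,\min\{\gamma_{y,0},\gamma_{y,1}\}\}$. On the event $\{W=y,G=b\}$, keep $W$ with probability $\gamma_y/\gamma_{y,b}$, understood as $0$ if $\gamma_y=0$. Otherwise discard $W$ and output the label $1$.

The event $\{W=y,\text{ kept}\}$ has covariance $\gamma_y-\gamma_y=0$ with $A$. By taking the complement of their union, the event of discarding also has zero covariance with $A$. Hence $W'$ is independent of $A$.

Let $\zeta_{y,b}=\mathbb P(W=y,G=b)$ and $e_{y,b}=\mathbb P(W=y,G=b,A\ne b)$. Then

$$\gamma_{y,1}+e_{y,1}=(1-p)\zeta_{y,1},\qquad\gamma_{y,0}+e_{y,0}=p\,\zeta_{y,0}.$$

The mass discarded from the cell $(y,b)$ is therefore at most $(\gamma_{y,b}-\gamma_y+e_{y,b})/\min\{p,1-p\}$. Moreover,

$$\gamma_{y,0}+\gamma_{y,1}-2\gamma_y\le|\gamma_{y,1}-\gamma_{y,0}|=|\mathrm{Cov}(\mathbf 1\{W=y\},A)|.$$

Summing over the cells proves the lemma. ∎

### B.2 Proof of Proposition 9

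*Estimation.* Let $W\sim f^\circ(X)$ and $G=g(X)$. Let $\mu$ be the law of $(W,G,A)$ restricted to $\{G\ne\bot\}$, and define $\zeta_{y,b}$ and $e_{y,b}$ as above.

Let $\hat\zeta_{y,b}$ be the average of $f^\circ_y(X)\mathbf 1\{g(X)=b\}$ over the unannotated texts. Let $\hat e_{y,b}$ be the average of $f^\circ_y(X)\mathbf 1\{g(X)=b,A\ne b\}$ over the annotated examples. Define a measure by

$$\hat\mu(y,b,1-b)=\min\{\hat e_{y,b},\hat\zeta_{y,b}\},\qquad\hat\mu(y,b,b)=\hat\zeta_{y,b}-\hat\mu(y,b,1-b).$$

Then

$$T:=\|\hat\mu-\mu\|_1\le\sum_{y,b}\big(2|\hat e_{y,b}-e_{y,b}|+3|\hat\zeta_{y,b}-\zeta_{y,b}|\big).$$

We have $\mathbb E|\hat e_{y,b}-e_{y,b}|\le\min\{2e_{y,b},\sqrt{e_{y,b}/\ell}\}$ and $\mathbb E|\hat\zeta_{y,b}-\zeta_{y,b}|\le\sqrt{\zeta_{y,b}/n_u}$. The Cauchy–Schwarz inequality gives

$$\mathbb ET\le C\big(\min\{e,\sqrt{Ke/\ell}\}+\sqrt{K/n_u}\big).\tag{6}$$

*The classifier.* If a group has zero mass under $\hat\mu$, output a constant label. Otherwise normalize $\hat\mu$ to a probability $\bar\mu$ and apply Lemma 8 to it. Let $F(W,G)$ be the conditional law of $W'$, and let $r$ be the law of $W'$ under $\bar\mu$. Draw $\hat Y$ from $F(W,G)$ if $G\ne\bot$, and from $r$ otherwise.

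*Fairness.* A constant label has zero dependency. In the other case, with $p=Q(A=1)$,

$$\mathrm{Cov}(\mathbf 1\{\hat Y=y\},A)=\int(F_y-r_y)(A-p)\,d\mu.$$

The same integral against $\hat\mu$ vanishes, because $W'$ and $A$ are independent under $\bar\mu$. Since $\|F-r\|_1\le2$, we get $I(f)\le2T$.

*Accuracy.* Let $\theta=\tau+T$, and suppose first that $\theta\le\rho/2$. Then both groups have positive mass under $\hat\mu$, and $\bar\mu$ is within total variation $\theta$ of the law of $(W,G,A)$. Under $\bar\mu$, both groups have mass at least $\rho/2$ and the proxy error is at most $e+\theta$. By (2), the dependency of $W$ and $A$ is at most $I(f^\circ)+3\theta$. Lemma 8 yields

$$Q(\hat Y\ne W)\le\theta+\beta\big(I(f^\circ)+e+4\theta\big).$$

If $\theta>\rho/2$, the right-hand side exceeds one, so the inequality still holds. We conclude with (6) and $R(f)\le R(f^\circ)+Q(\hat Y\ne W)$. ∎

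## Appendix C. Upper Bounds in Theorem 3

Accept each source example $(x,a)$ with probability $Q(x)/(BP(x))$. Given their number, the accepted examples are independent draws from the target law of $(X,A)$. This number is binomial with mean $n$. Let $\ell=\lfloor n/8\rfloor$. By the Chernoff bound, fewer than $3\ell$ examples are accepted with probability at most $\exp(-n/8)\le8/n$.

*Part (a).* If too few examples are accepted, output a constant label. Otherwise put $t=c\alpha n$, so that $t\ge4d+\nu n$. Learn $g$ from $2\ell$ examples by Lemma 7 and compute $f^\circ$ by (3). Then apply Proposition 9 to $\ell$ further examples, with $n_u=\infty$. By concavity,

$$\mathbb EI(\hat f)\le C\,\Phi(\mathbb Ee(g))\le C\,\Phi\big(\nu+\kappa_n(t)/n\big).$$

By (2), every classifier satisfies $|I_W(\hat Y,\hat A)-I_W(\hat Y,A)|\le3(e+\tau)$. Comparing $f^\circ$ with an optimal fair classifier in (3) gives

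$$R(f^\circ)+\beta I(f^\circ)\le R^*+6\beta(e+\tau).\tag{7}$$

Since $\nu n+\kappa_n(t)\le t$, we obtain

$$\mathbb ER(\hat f)-R^*\le C\,\mathbb E(e+\tau)+8/n\le C_1t/n,$$

where $C_1$ depends only on $\rho$. Choosing $c\le1/C_1$ makes the learner $\alpha$-accurate.

*Part (b).* If too few examples are accepted, output an unconstrained minimizer of $R$. Otherwise apply Lemma 7 with $t=4d+\nu n$. The error $e'=Q(\hat A\ne A)$ has expectation at most $C\varepsilon_0$. Let $\hat e'$ be its empirical value on $\ell$ further examples, and set

$$\bar e=2\hat e'+2\log(1/\alpha)/\ell.$$

By (5) and Markov's inequality, $e'\le\bar e$ with probability at least $1-\alpha$. Output a minimizer of $R$ subject to $I_W(\hat Y,\hat A)\le3\bar e$. When $e'\le\bar e$, every fair classifier is feasible by (2), so the learner is $\alpha$-accurate. Also $I(\hat f)\le3\bar e+3e'$ by (2). Taking expectations and adding $8/n$ proves the bound. ∎

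## Appendix D. Lower Bounds in Theorem 3

### D.1 From a Core to Unfairness

Consider labelings $u$ of texts $x_1,\dots,x_N$, two further texts $z_0,z_1$, and a number $0<q\le1/(4N)$. For $\sigma\in[K]^N$, define a target law $Q_{\sigma,u}$ as follows.

- The text $x_i$ has mass $q$, attribute $u_i$ and label $\sigma_i$.
- The text $z_a$ has mass $(1-Nq)/2\ge3/8$, attribute $a$ and a uniform label in $[K]$.

The source law of $X$ is fixed. In the source, $x_i$ has attribute $u_i$, and the attributes of all other texts are fixed.

**Lemma 10.** *Let $u$ range over the vertices of a $(t,k)$-core, with $k\ge1$ and $t\ge\max\{k,128\}$. Suppose that each $x_i$ is absent from the source sample with probability at least $3/4$. If a learner has expected excess risk at most $qt/32$ on every $Q_{\sigma,u}$, then on one of them*

$$\mathbb EI(\hat f)\ge c\,q\sqrt{k\min\{k,K\}}.$$

Changing one unseen attribute moves the disparity by about $q$. We show that $k$ such possibilities spread it over a range of order $q\sqrt k$, even though a core need not have any product structure. The argument is a discrete integration by parts, in the spirit of the van Trees inequality (Gill and Levit, 1995) and of Littlewood–Offord anti-concentration (Erdős, 1945).

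**Proof.** *Step 1: the excess risk.* Let $\mu_a(y)=Q(X\in\{x_1,\dots,x_N\},Y=y\mid A=a)$. These two vectors have total mass at most $2/3$, so some probability vector $\bar r$ dominates both. Predict $\sigma_i$ at $x_i$, and predict at $z_a$ with law proportional to $\bar r-\mu_a$. This classifier has law $\bar r$ in both groups and attains the Bayes risk. Hence every $f$ satisfies

$$R(f)-R^*=q\sum_i\big(1-f_{\sigma_i}(x_i)\big).\tag{8}$$

*Step 2: a random arc.* Fix an integer $2\le L\le K$, and draw independently:

- labels $\sigma_i$, independent and uniform on $[L]$;
- the source texts and the coins of the learner, together denoted by $\omega$;
- a uniform arc $(u,v)$ of the core, with direction $J$ and sign $\eta=v_J-u_J$.

Let $f^u$ be the output of the learner for $(\sigma,u,\omega)$. Put

$$r=\mathbb E_Xf^u(X),\qquad D^u_y=q^{-1}\mathrm{Cov}_{Q_{\sigma,u}}(f^u_y(X),A),\qquad M=1-f^u_{\sigma_J}(x_J).$$

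Define $f^v$ and $D^v$ likewise. Let $q\Gamma$ be the largest value of $\mathbb EI(\hat f)$ over the family. Then $\mathbb E\|D^u\|_1\le\Gamma$ and $\mathbb E\|D^v\|_1\le\Gamma$.

Given $(\sigma,\omega,u)$, the direction $J$ is uniform on at least $t$ indices. By (8), $\mathbb EM\le1/32$.

Let $O$ be the event that $x_J$ is not sampled, so that $\mathbb P(O)\ge3/4$. On $O$, the learner receives the same input under $u$ and $v$. Thus $f^u=f^v$ and

$$D^v=D^u+\eta\delta,\qquad\text{where }\delta=f^u(x_J)-r.\tag{9}$$

*Step 3: decoupling.* Let $\varphi\in[-1,1]^L$ be any function of $(\sigma,\omega,v)$, and let $\bar\varphi$ be the mean of its entries. We claim that

$$\big|\mathbb E[\mathbf 1_O\,\eta\,(\varphi_{\sigma_J}-\bar\varphi)]\big|\le\sqrt{L/k}.\tag{10}$$

Given $(\sigma,\omega,v)$, the direction $J$ is uniform on a set $\mathcal J$ of at least $k$ indices, determined by $v$. The conditional expectation equals $\sum_{y\le L}\varphi_yZ_y$, where

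$$Z_y=\frac1{|\mathcal J|}\sum_{i\in\mathcal J,\ x_i\text{ not sampled}}(2v_i-1)\Big(\mathbf 1\{\sigma_i=y\}-\frac1L\Big).$$

Given $(\omega,v)$, the summands are independent and centered, so $\mathbb EZ_y^2\le1/(Lk)$. Bounding $|\varphi_y|$ by one gives (10).

The same proof applies without the factor $\eta$. It also applies to functions of $(\sigma,\omega,u)$, with $t$ in place of $k$.

*Step 4: the case $k<2^{15}$.* Take $L=2$. On $O$, (9) gives

$$\|D^u\|_1+\|D^v\|_1\ge\delta_{\sigma_J}=1-r_{\sigma_J}-M.$$

Apply Step 3 to $\varphi_y=1-r_y$, for which $\bar\varphi\ge1/2$. We get $2\Gamma\ge\frac38-\frac18-\frac1{32}$. This proves the lemma for these bounded values of $k$.

*Step 5: the case $k\ge2^{15}$.* Take

$$L=\min\{K,\lfloor2^{-14}k\rfloor\}\ge2,\qquad w=\tfrac1{64}\sqrt{k/L}\ge2.$$

Let $\psi$ clip real numbers to $[-w,w]$. By (9), on $O$ we can write

$$\eta\big(\psi(D^v_y)-\psi(D^u_y)\big)=\theta_y\delta_y,$$

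where $\theta_y\in[0,1]$, and $\theta_y=1$ whenever $|D^u_y|\le w-1$. Define

$$\Xi=\theta_{\sigma_J}\delta_{\sigma_J}-\frac1L\sum_{y\le L}\theta_y\delta_y.$$

Apply Step 3 to the vectors $\psi(D^v)/w$ and $\psi(D^u)/w$, restricted to $[L]$. Since $t\ge k$,

$$\mathbb E[\mathbf 1_O\,\Xi]\le2w\sqrt{L/k}=\tfrac1{32}.\tag{11}$$

For a bound in the other direction, set $\varphi_y=(1-r_y)\mathbf 1\{|D^u_y|\le w-1\}$. We have $\sum_{y\ne\sigma_J}\theta_y\delta_y\le\sum_{y\ne\sigma_J}f^u_y(x_J)=M$. Hence, on $O$,

$$\Xi\ge\Big(1-\frac1L\Big)\theta_{\sigma_J}(1-r_{\sigma_J}-M)-\frac ML\ge\frac12\varphi_{\sigma_J}-M.$$

At most $2\|D^u\|_1/w$ coordinates satisfy $|D^u_y|>w-1$, so

$$\bar\varphi\ge\frac12-\frac{2\|D^u\|_1}{Lw}.$$

Apply Step 3 to $\varphi$, using $\sqrt{L/t}\le2^{-7}$. Together with (11), this gives

$$\frac1{32}\ge\frac12\Big(\frac38-\frac{2\Gamma}{Lw}-\frac1{128}\Big)-\frac1{32}.$$

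Therefore $\Gamma\ge Lw/10=\sqrt{kL}/640$. Since $L\ge2^{-15}\min\{k,K\}$, the lemma follows. ∎

### D.2 Proof of the Lower Bound in Part (a)

Set $q=1/(4n)$ and $t=128\alpha n$, so that $qt/32=\alpha$ and $t\ge128(d+\nu n)$. Let the source law of $X$ be

$$P_X=\frac1BQ_X+\Big(1-\frac1B\Big)\delta_{z_0}.\tag{12}$$

Then (A1) holds. Each $x_i$ has source mass $1/(4m)$, so it is sampled with probability at most $1/4$.

Suppose that $k=\kappa_n(t)\ge1$, and take a core that witnesses this value, with its anchors. An anchor is never the direction of an arc, so we may assume that the anchors are not among the $x_i$. All the resulting pairs are admissible, and $k\le4d\le t$. Lemma 10 gives $U(m,\alpha)\ge c\,\Phi(k/n)$.

Suppose next that $\nu\ge1/n$. Let $k'=\lfloor\nu n\rfloor\ge\nu n/2$. Choose a non-constant $h\in\mathcal H$, anchors for it, and $\lfloor n\rfloor$ other texts. Consider all arcs from a labeling at Hamming distance $k'-1$ from $h$ to a labeling at distance $k'$. Each head has $k'$ incoming arcs, and each tail has $\lfloor n\rfloor-k'+1\ge n/2\ge t$ outgoing arcs. These labelings satisfy (A2), because $k'q\le\nu$. Lemma 10 gives $U(m,\alpha)\ge c\,\Phi(\nu)$.

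The subadditivity of $\Phi$ combines the two bounds. ∎

### D.3 Proof of the Lower Bound in Part (b)

Keep the texts, masses and attributes of Appendix D.1, with $q\le1/(4n)$ and $Nq\le1/4$, and use the source (12). Let $u$ be uniform on $\{0,1\}^N$. We change the task: $Y\in\{1,2\}$, and the probability of $Y=1$ is $1$ at $z_1$, $1/4$ at $z_0$, and $1/2$ at every $x_i$.

Let $q_0$ be the mass of each anchor and $p_a=Q(A=a)\in[3/8,5/8]$. For a constant $R_0$,

$$R(f)\ge R_0-q_0f_1(z_1)+\tfrac{q_0}2f_1(z_0),$$

with equality when $f$ uses only the labels $1$ and $2$. Add $\mathrm{Cov}(f_1(X),A)/(2p_1)$ to both sides. The right-hand side is then affine in $f_1$, with the following coefficients:

- zero at $z_0$, and a negative value at $z_1$;
- $qp_0/(2p_1)\ge0.3q$ at $x_i$ if $u_i=1$;
- $-q/2$ at $x_i$ if $u_i=0$.

It is minimized by $f_1(z_1)=1$ and $f_1(x_i)=1-u_i$, whatever the value at $z_0$. For these choices, the mean of $f_1$ in group $1$ lies in $[3/5,1]$. As $f_1(z_0)$ goes from $0$ to $1$, the mean in group $0$ goes from at most $2/5$ to $1$. One of the minimizers is therefore fair, and its risk is at least $R^*$. Since $1/(2p_1)\le4/3$, every $f$ satisfies

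$$R(f)-R^*+\tfrac43I(f)\ge0.3\,q\sum_i|f_1(x_i)-(1-u_i)|.$$

When $x_i$ is not sampled, $u_i$ is a fair bit independent of the output. Each term of the sum thus has expectation at least $3/8$. If all labelings $u$ give admissible pairs, we conclude that

$$\alpha+\tfrac43U(m,\alpha)\ge Nq/9.$$

We can ensure admissibility in two ways. A shattered set provides two anchors and $N=d-2$ texts. With $q=1/(4n)$, this gives $Nq\ge d/(12n)$. If $\nu>0$, we may instead take anchors for any non-constant $h$, and $N=\lceil4\nu n\rceil$ other texts with $q=\nu/N$. One of these choices has $Nq\ge\varepsilon_0/13$. The claim follows when $\alpha\le\varepsilon_0/234$. ∎

## Appendix E. Proofs of the Corollaries

*Corollary 4.* The upper bound follows from Lemma 2, since $c\alpha n\ge4d$.

For the lower bound, consider the points $(j,j^2,\dots,j^{d-1})$ for $j\in\mathbb Z$. Let $S\subset\mathbb Z$ have at most $\lfloor(d-1)/2\rfloor$ elements. The polynomial $\frac12-\prod_{i\in S}(j-i)^2$ is an affine function of the point, and it is positive at an integer $j$ exactly when $j\in S$.

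Let $k=\lfloor(d-1)/2\rfloor-1\ge d/6$. Use $j=-1$ and $j=0$ as the anchors $z_0$ and $z_1$. Take the sets $\{0\}\cup S'$, where $S'\subseteq\{1,\dots,\lfloor n\rfloor\}$ has $k-1$ or $k$ elements. The arcs from the smaller to the larger sets form an $(n/2,k)$-core. Hence $\kappa_n(128\alpha n)\ge d/6$, and Theorem 3(a) applies. ∎

*Corollary 5.* For $B=1$, the pairs of Appendix D.2 have the same law of $(X,A)$ in both domains. They therefore give the lower bound.

For the upper bound, the two laws of $(X,A)$ have a density ratio in $[\rho,1/\rho]$. In particular, the source noise is at most $\nu/\rho$. In either domain,

$$I_W(\hat Y,A)=\mathbb P(A=0)\,\mathbb P(A=1)\,\big\|p(\hat Y\mid A=1)-p(\hat Y\mid A=0)\big\|_1,$$

and the norm is the same in both. Thus the two domains have the same fair classifiers, and the target dependency is at most $1/\rho$ times the source dependency.

Run Lemma 7 and the correction of Appendix B.2 on the source. In (3), keep the target risk and penalize the source dependency with weight $\beta/\rho$. The probability that the correction changes a prediction is at most $1/\rho$ times larger on the target than on the source. The argument of Appendix C now applies with larger constants. ∎

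## Appendix F. Proof of Theorem 6

*Part (a).* Let $V\subseteq\mathcal H$ be the set of hypotheses that agree with the sample. Let $g$ answer where $V$ is unanimous and abstain elsewhere. Since $h\in V$, we have $e(g)=0$.

Compute $f^\circ$ by (3). Correct it as in Appendix B.2, using the exact values $\zeta_{y,b}$ and $\hat e_{y,b}=0$. This needs no target annotation and gives $T=0$, hence $I(\hat f)=0$. By (7), the excess risk is at most $C\tau(g)$.

Let $\xi=\sup_{h'\in V}Q(h'\ne h)$. We show that

$$\tau(g)\le(s+1)\xi/\rho,$$

a variant of the bound on disagreement regions of Hanneke and Yang (2015). We may assume that $(s+1)\xi<\rho$. Suppose that $\tau(g)>s\xi$. As $\mathcal X$ is countable, finitely many of the sets $\{h'\ne h\}$, $h'\in V$, have a union of mass greater than $s\xi$. Take a minimal such family. It has more than $s$ members, each member contains a point that lies in no other, and the union has mass at most $(s+1)\xi<\rho$.

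Both groups therefore contain a text outside the union, and we use these texts as anchors. On the private points, $h$ is the tail of more than $s$ arcs. This contradicts the definition of $s$.

Finally, the classical bound for consistent hypotheses (Blumer et al., 1989) states that $\mathbb E\sup_{h'\in V}P(h'\ne h)\le Cd\log(2m)/m$. Hence $\mathbb E\xi\le\Delta(P,Q)+Cd\log(2m)/m$, which proves (a).

*Part (b).* Let $N=\lceil d/\Delta\rceil\ge128$. Since $s=\infty$, there are arbitrarily large sets on which some labeling and all its single-point changes are induced by one class $\mathcal H_z$.

We use the standard bounded-alternation argument for VC classes (see Simon, 2015). Order such a set, and color each increasing $(d+1)$-tuple by a pattern that $\mathcal H$ does not realize on it. If the set is large enough, Ramsey's theorem gives $2N$ points

$$x_1<x_1'<\dots<x_N<x_N'$$

whose tuples all have the same color. An alternating sequence of length $2d+2$ contains every pattern of length $d+1$ as a subsequence. Therefore every member of $\mathcal H$ changes value at most $2d$ times along these points. Each set $\{h\ne h'\}$ thus separates at most $4d$ of the pairs $(x_i,x_i')$.

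Put $q=1/(4N)$ and use the targets of Appendix D.1. The central labeling and its $N$ changes at the $x_i$ form an $(N,1)$-core. Define the source by moving the mass of each $x_i$ to $x_i'$. Then $\Delta(P,Q)\le4dq\le\Delta$.

The $N+1$ hypotheses agree on the support of the source, and no $x_i$ is ever sampled. Since $qN/32=2^{-7}$, Lemma 10 applies and gives $\mathbb EI(\hat f)\ge cq\ge c\Delta/(8d)$. ∎
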